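# Dependency Stochastic Boolean Satisfiability with Restricted Matrices: Two Existential Variables and Implications Suffice for NEXPTIME-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dependency Stochastic Boolean Satisfiability* (DSSAT) asks whether Skolem functions with prescribed dependencies can satisfy a formula with at least a given probability. Lee and Jiang proved it NEXPTIME-complete. We show that it remains NEXPTIME-complete when there are only two existential variables, their dependency sets are disjoint, all random variables are fair, and every clause is an implication between two variables. With one existential variable, this fragment is $\mathrm{PP}^{\mathrm{PP}}$-complete. We then classify DSSAT with arbitrary rational probabilities for every finite Boolean constraint language and every bound on the number of existential variables. Each case is in P or is complete for PP, $\mathrm{PP}^{\mathrm{PP}}$, or NEXPTIME. When the number of existential variables is unbounded, every NEXPTIME-complete case is also NEXPTIME-hard to approximate within a factor $2^{N^{1-\varepsilon}}$ on formulas of length $N$, for every fixed $\varepsilon\in(0,1)$.

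## 1 Introduction

Extensions of Boolean satisfiability serve as target languages for planning, verification, and synthesis. Stochastic Boolean satisfiability (SSAT) adds random choices (Papadimitriou 1985). Dependency quantified Boolean formulas (DQBF) add decisions made under partial information (Peterson, Reif, and Azhar 2001). Lee and Jiang (2021) combined the two features into *dependency SSAT* (DSSAT) and proved it NEXPTIME-complete.

Their lower bound sets the probability threshold to 1, where DSSAT becomes DQBF. Fragments of DQBF have since been studied in detail. For example, Fung and Tan (2023) proved PSPACE-completeness for two existential variables and NEXPTIME-completeness for three. Cheng et al. (2025) proved that the case of two existential variables with disjoint dependency sets and a CNF matrix is NL-complete. Horn matrices are tractable for any number of existential variables (Bubeck and Kleine Büning 2006). Counting the solutions of a DQBF is #EXP-complete for two existential variables (Fung et al. 2026).

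For DSSAT with an unrestricted matrix, hardness with two existential variables already follows from two-prover proof systems with one-bit answers (Håstad 2001; Cleve et al. 2004). There the matrix checks randomly guessed questions and simulates the verifier.

We ask which matrices make DSSAT hard. Our main theorem shows that implications $a\to b$ between variables suffice, even with fair coins and two existential variables with disjoint dependency sets. Such a matrix is simultaneously 2-CNF, Horn, and dual Horn, and both constant assignments satisfy it. At threshold 1 the fragment is in NL.

The obstacle is that implications cannot simulate a verifier directly. Every function obtained by counting their models over auxiliary variables is log-supermodular (Bulatov et al. 2013), so even negation cannot be expressed. We show that an arbitrary signed count can nevertheless be added to an explicitly computable function. We then cancel the influence of that function on the two Skolem functions. The closest uses of signed counting known to us are by Bannach et al. (2025), who write a model count as the difference of two 2-CNF model counts, and by Cheng, Lin, and Jiang (2026), who remove signed weights from SSAT by XORing the matrix with a parity. Our construction produces a single formula consisting only of implications.

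The theorem leads to a classification in the style of Schaefer (1978). Related work treats weighted counting (Dyer, Goldberg, and Jerrum 2009) and stochastic constraint problems with linearly ordered prefixes (Hunt, Marathe, and Stearns 2001). We also prove hardness of approximation, whose PSPACE analogue for SSAT was studied by Condon et al. (1997). For this we adapt the proof of MIP = NEXPTIME (Babai, Fortnow, and Lund 1991) to provers that see subsets of independent coins.

In summary, this paper:

- proves NEXPTIME-completeness for fair implication formulas with two existential variables and disjoint dependency sets (Section 4);
- proves NEXPTIME-hardness of distinguishing value 1 from value at most $2^{-N^{1-\varepsilon}}$, for fair 3-CNF formulas with unboundedly many existential variables (Section 5); and
- applies these results to:
  - classifying all finite Boolean constraint languages, with arbitrary rational probabilities (Section 6);
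  - analyzing approximate partial design (Section 7).

## 2 Preliminaries

We write $\mathbb B=\{0,1\}$, $|u|$ for the number of ones in a string $u$, $[P]$ for the indicator of a statement $P$, and $t_+=\max(t,0)$. Numbers are rational and written in binary. All reductions are polynomial-time many-one reductions.

### 2.1 Dependency Stochastic Boolean Satisfiability

A DSSAT formula is an expression
$$\Phi=\mathsf R^{p_1}x_1,\dots,\mathsf R^{p_n}x_n,\ \exists y_1(D_1),\dots,\exists y_k(D_k).\ \phi .$$
The variables $x_i$ are independent with $\Pr[x_i=1]=p_i$, each $D_j$ is a list of some of them, and the *matrix* $\phi$ is a Boolean formula. We call $\Phi$ *fair* if every $p_i$ is $1/2$.

A *strategy* consists of Skolem functions $f_j:\mathbb B^{D_j}\to\mathbb B$. The *value* $\operatorname{val}(\Phi)$ is the largest probability with which a strategy satisfies $\phi$. The decision problem takes $\Phi$ and $\theta\in[0,1]$ as input and asks whether $\operatorname{val}(\Phi)\ge\theta$.

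Two assignments to all the variables *conflict* if, for some $j$, they agree on $D_j$ and differ on $y_j$. A set of assignments lies in the graph of a strategy exactly when it is conflict-free. Hence
$$\operatorname{val}(\Phi)=\max_U\sum_{(x,y)\in U}\Pr[x],\tag{1}$$
where $U$ ranges over the conflict-free sets of satisfying assignments.

DSSAT is in NEXPTIME (Lee and Jiang 2021). Deciding whether a fair formula has value 1 is DQBF satisfiability, which is NEXPTIME-hard (Peterson, Reif, and Azhar 2001). A matrix given by a circuit can be converted to 3-CNF without changing the value, by introducing for each gate an existential variable that depends on all random variables.

The conjunction of $t$ variable-disjoint copies of $\Phi$ has value $\operatorname{val}(\Phi)^t$, and its length $N$ is $O(t\log t)$ times that of $\Phi$. For fixed $\varepsilon\in(0,1)$, a sufficiently large polynomial $t$ therefore turns a multiplicative gap $1+1/\mathrm{poly}$ into a gap $2^{N^{1-\varepsilon}}$. We call this step *amplification*.

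### 2.2 Counting Classes

GapP is the class of differences of #P functions. It is closed under addition, subtraction, and multiplication. Every language in PP has the form $\{\xi:g(\xi)>0\}$ with $g\in\mathrm{GapP}$ (Fenner, Fortnow, and Kurtz 1994). For every language in $\mathrm{PP}^{\mathrm{PP}}$ there are $g\in\mathrm{GapP}$ and a polynomial length $n$ such that $\xi$ is in the language exactly when $g(\xi,z)>0$ for more than half of the $z\in\mathbb B^n$ (Torán 1991).

A *signed sum* is an expression
$$G(z)=\sum_{w\in\mathbb B^\ell}\prod_j g_j(z,w),$$
where each $g_j$ is given by a table, depends on at most three variables, and takes values in $\{-1,0,1\}$.

For $g\in\mathrm{GapP}$, a signed sum for $g(\xi,\cdot)$ on $\mathbb B^n$ is computable in polynomial time. Indeed, write $g(\xi,z)$ as the difference of the numbers of witnesses accepted by two circuits. Let $w$ list the witness bits and gate values. Use one indicator factor for each gate and one factor equal to the difference of the two outputs.

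### 2.3 Constraint Languages

A *constraint language* $\Gamma$ is a finite set of nonempty Boolean relations. The matrix of a *$\Gamma$-formula* is a conjunction of atoms $R(v_1,\dots,v_r)$, where $R\in\Gamma$ and the $v_i$ are variables, not necessarily distinct. We write $\mathrm{DSSAT}(\Gamma)$ for the decision problem on $\Gamma$-formulas, and $\mathrm{DSSAT}_k(\Gamma)$ when at most $k$ existential variables are allowed.

The language $\Gamma$ is *width-2 affine* if each of its relations is defined by equations of the forms $v=c$ and $v\oplus v'=c$, with $c\in\mathbb B$.

A relation $R$ is *increasing* if changing a 0 to a 1 in a tuple of $R$, at a coordinate that is not constant on $R$, always gives a tuple of $R$. *Decreasing* relations are defined dually. The language $\Gamma$ is *unate* if all its relations are increasing or all are decreasing.

## 3 Weighted Formulation

A *$\Gamma$-gadget* is a conjunction $\psi(v,h)$ of $\Gamma$-atoms, with *terminals* $v$ and *hidden variables* $h_j$ of weights $\omega_j>0$. It *realizes* every known positive rational multiple of
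$$Z(v)=\sum_h\psi(v,h)\prod_j\omega_j^{h_j}.$$
Realized functions can be multiplied, by using disjoint hidden variables. A terminal can be summed out by hiding it with weight 1.

Suppose the terminals of a realized function $W$ are divided into random variables $x$ and existential variables with dependency sets among the $x$. Define
$$\operatorname{opt}(W)=\max_{\mathcal F}\sum_xW(x,\mathcal F(x)),$$
where $\mathcal F$ ranges over strategies. Quantify $x$ fairly, give $h_j$ probability $\omega_j/(1+\omega_j)$, and put no hidden variable in any dependency set. The resulting $\Gamma$-formula has value $c\cdot\operatorname{opt}(W)$ for a known $c>0$. It is fair if all weights are 1. Thus it suffices to prove hardness of comparing $\operatorname{opt}(W)$ with a threshold. If the rescaled threshold exceeds 1, the reduction outputs a fixed negative instance.

**Lemma 1.** *The following constructions take polynomial time.*

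*(a) For a nonempty set $A$ of terminals and $c\ge0$, there are $\{\to\}$-gadgets realizing $1+c\prod_{v\in A}v$ and $1+c\prod_{v\in A}(1-v)$. In particular, every positive unary function can be realized.*

*(b) Every $\{\to\}$-gadget can be replaced by one that realizes the same function and has all weights equal to 1.*

*Proof.* (a) For $c=0$, use the empty gadget. Otherwise, for the first function take $h$ of weight $c$ with $h\to v$ for all $v\in A$. For the second, take $h$ of weight $1/c$ with $v\to h$ for all $v\in A$.

(b) For each integer $K\ge1$ there is an implication formula $\psi_K$ with $O(\log K)$ variables and exactly $K$ models. The empty formula has one model, an unconstrained new variable doubles the count, and a new variable implying all the old ones increases it by one.

Let $h$ have weight $a/b$ with $a,b$ positive integers. Attach a fresh copy of $\psi_a$ whose variables all imply $h$, and a fresh copy of $\psi_b$ whose variables are all implied by $h$. There are $a$ extensions when $h=1$ and $b$ when $h=0$. These copies therefore replace the weight of $h$. ∎

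For $z\in\mathbb B^n$, let $\hat z=(z_1,1-z_1,\dots,z_n,1-z_n)$. For a function $G$ on $\mathbb B^n$, define $\hat G$ on $\mathbb B^{2n}$ by $\hat G(\hat z)=G(z)$, and $\hat G=0$ elsewhere.

**Lemma 2.** *Given a signed sum $G$ on $\mathbb B^n$ and $k\in\{0,1,2\}$, one can compute in polynomial time positive rationals $M_0,\dots,M_{k+2n},\delta$ and a $\{\to\}$-gadget realizing*
$$Z(y,u)=M_{|y|+|u|}+\delta\,y_1\cdots y_k\,\hat G(u),\qquad y\in\mathbb B^k,\ u\in\mathbb B^{2n}.$$

*Proof.* Give each variable $z_i$ and $w_i$ of the signed sum a partner $z_i'$ or $w_i'$, and let $u=(z_1,z_1',\dots,z_n,z_n')$. Extend the list of factors by all $[z_i\ne z_i']$, all $[w_i\ne w_i']$, and $y_1,\dots,y_k$. Pad it with constant factors 1 to a length $m\ge3$, and index it cyclically as $(g_j)_{j\in\mathbb Z_m}$.

Introduce $m$ more pairs $(a_j,a_j')$ and put $\chi_j=a_j-a_j'$. Let $\sigma$ be the vector of all the variables, and define
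$$H(\sigma)=\prod_{j\in\mathbb Z_m}\bigl(2+g_j\chi_j\chi_{j+1}\bigr).$$

First, we realize $H$ up to a symmetric factor. Write $\sigma_A$ for the product of the variables in a set $A$. Each factor $f$ of $H$ has at most seven variables and takes values in $\{1,2,3\}$. By Möbius inversion over the subsets of its variables,
$$f=\prod_A c_{f,A}^{\,\sigma_A},\qquad c_{f,A}=\prod_{A'\subseteq A}f(1_{A'})^{(-1)^{|A\setminus A'|}}\ \ge\ 3^{-64},$$
where $1_{A'}$ sets exactly the variables in $A'$ to 1. Hence $H=c_\emptyset\prod_{1\le|A|\le7}c_A^{\sigma_A}$ with computable rationals $c_A\ge3^{-64m}$. Put
$$\lambda=3^{64m},\qquad b(i)=\lambda^{\binom i1+\dots+\binom i7}.$$
Then
$$b(|\sigma|)H(\sigma)=c_\emptyset\prod_{1\le|A|\le7}(\lambda c_A)^{\sigma_A}.$$
Since $\lambda c_A\ge1$, Lemma 1(a) realizes this function. There are polynomially many factors, and all numbers have polynomial length.

Second, we sum out all variables except $y$ and $u$. Expand
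$$H=\sum_{J\subseteq\mathbb Z_m}2^{m-|J|}\prod_{j\in J}g_j\chi_j\chi_{j+1}.$$
If $\emptyset\ne J\ne\mathbb Z_m$, choose $j\in J$ with $j-1\notin J$. Then $\chi_j$ occurs exactly once in the term of $J$. Exchanging $a_j$ and $a_j'$ negates that term and preserves $b(|\sigma|)$, so its contribution is zero.

The term $J=\emptyset$ contributes $M_{|y|+|u|}$, where
$$M_i=2^m\sum_{r}\binom{2\ell+2m}{r}b(i+r).$$

The term $J=\mathbb Z_m$ is $\prod_jg_j\prod_j\chi_j^2$. It vanishes unless every $y_i$ is 1 and each of the $n+\ell+m$ pairs contains exactly one 1. In that case $|\sigma|=k+n+\ell+m$, and there are $2^m$ choices for the pairs $(a_j,a_j')$. Its contribution is therefore $\delta y_1\cdots y_k\hat G(u)$, with $\delta=2^m\,b(k+n+\ell+m)$. ∎

## 4 Complexity of DSSAT with Implications

**Theorem 1.** *DSSAT is NEXPTIME-complete for fair $\{\to\}$-formulas with two existential variables whose dependency sets are disjoint. Moreover, from any fair DSSAT formula $\Psi$, one can compute in polynomial time such a formula $\Phi$ and positive rationals $a,b$ with*
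$$\operatorname{val}(\Phi)=a+b\operatorname{val}(\Psi).$$

*Proof.* Membership is inherited from DSSAT. Hardness follows from the second statement, because $\operatorname{val}(\Psi)=1$ if and only if $\operatorname{val}(\Phi)\ge a+b$. We prove that statement in five steps. Let $\Psi$ have $n\ge1$ variables in total, of which $n_0$ are random.

*Step 1: a bilinear problem.* We use the conflict graph, as in Feige et al. (1996). For $z,z'\in\mathbb B^n$, let
$$G(z,z')=[z=z'\text{ and }z\text{ satisfies the matrix}]-[z\text{ and }z'\text{ conflict}].$$
We claim that
$$\max_{S_1,S_2\subseteq\mathbb B^n}\ \sum_{z\in S_1,\,z'\in S_2}G(z,z')=2^{n_0}\operatorname{val}(\Psi).\tag{2}$$
For "$\ge$", take both sets to be an optimal set in (1). For "$\le$", let $U$ consist of the satisfying assignments in $S_1\cap S_2$, and let $e$ be the number of conflicting pairs in $U$. The sum is at most $|U|-e$. Deleting one member of each conflicting pair leaves a conflict-free set of size at least $|U|-e$, so (1) applies.

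*Step 2: an additive background.* The function $G$ is polynomial-time computable, so it has a signed sum. Lemma 2 realizes
$$M_{y_1+y_2+|u|+|v|}+\delta y_1y_2\hat G(u,v),\qquad u,v\in\mathbb B^{2n}.$$
Let $y_1$ depend on $u$ and $y_2$ on $v$. Call $u$ *balanced* if $|u|=n$. Note that $\hat G(u,v)=0$ unless both strings are balanced.

Multiply by $\alpha^{y_1}\beta^{y_2}$, where
$$\alpha=\frac{M_{2n}}{M_{2n+1}}+\frac{M_{2n+1}}{M_{2n+2}},\qquad \beta=\frac{M_{2n+1}^3}{M_{2n}M_{2n+2}^2}.$$
These numbers satisfy $M_{2n}+\alpha\beta M_{2n+2}=(\alpha+\beta)M_{2n+1}$. After rescaling, we have realized $E+\delta'y_1y_2\hat G$, where $\delta'>0$ and:

- $E(y_1,y_2,u,v)$ depends only on $y_1,y_2,|u|,|v|$, and its table is computable;
- $1\le E\le L$ for a computable $L$;
- for balanced $u$ and $v$,
$$E(1,1,u,v)-E(1,0,u,v)-E(0,1,u,v)+E(0,0,u,v)=0.\tag{3}$$

*Step 3: fixing the answers on unbalanced strings.* Set $K=4^nL$ and $\Lambda=L(1+K)$. For $y\in\mathbb B$, let $\mathbf y$ be the string of $2n$ copies of $y$. With parameters $c_0,c_1,d_0,d_1\in[0,K]$ to be chosen in Step 4, define
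$$P(y,u)=\Lambda^{(2y-1)(|u|-n)},\qquad T_1(y,v)=1+c_y[v=\mathbf y],\qquad T_2(y,u)=1+d_y[u=\mathbf y].$$
Lemma 1(a) realizes all three, since
$$P(y,u)=\Lambda^{n-2ny}\prod_i\Lambda^{2yu_i}\Lambda^{-u_i},$$
$$T_1(y,v)=\Bigl(1+c_1y\prod_iv_i\Bigr)\Bigl(1+c_0(1-y)\prod_i(1-v_i)\Bigr),$$
and likewise for $T_2$. We can therefore realize
$$W=(E+\delta'y_1y_2\hat G)\,P(y_1,u)\,P(y_2,v)\,T_1(y_1,v)\,T_2(y_2,u).$$

Put $s(u)=[\,|u|>n\,]$. If $u$ is unbalanced, then for all $y_2$ and $v$,
$$\frac{W(s(u),y_2,u,v)}{W(1-s(u),y_2,u,v)}\ge\frac{\Lambda^2}{L(1+K)}\ge1.$$
The corresponding inequality holds for $y_2$ when $v$ is unbalanced. Thus some optimal strategy has $f_1=f_2=s$ on all unbalanced strings. Such a strategy is specified by the sets $S_1,S_2$ of balanced strings on which $f_1,f_2$ equal 1. The strategy $(s,s)$ corresponds to $S_1=S_2=\emptyset$.

*Step 4: creating ties on balanced strings.* Let $u$ be balanced. Then $P(\cdot,u)=T_2(\cdot,u)=1$, and $s(v)\hat G(u,v)=0$ for every $v$. Hence, for $y\in\mathbb B$,
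$$\sum_vW(y,s(v),u,v)=A_y+c_y\,E(y,y,u,\mathbf y)\,\Lambda^n,\tag{4}$$
where
$$A_y=\sum_vE(y,s(v),u,v)\,P(s(v),v)\le4^nL\Lambda^n=K\Lambda^n.$$
Neither $A_y$ nor $E(y,y,u,\mathbf y)$ depends on the choice of balanced $u$, and $A_y$ is computable by grouping the strings $v$ according to $|v|$. Choose
$$c_y=\frac{K\Lambda^n-A_y}{E(y,y,u,\mathbf y)\,\Lambda^n}\in[0,K].$$
Then (4) equals $K\Lambda^n$ for both values of $y$.

In the same way, choose $d_y\in[0,K]$ so that $\sum_uW(s(u),y,u,v)=K\Lambda^n$ for all balanced $v$ and both values of $y$. The choice of the $c_y$ does not involve the $d_y$, and conversely.

*Step 5: the optimum.* Let $W_0=\sum_{u,v}W(s(u),s(v),u,v)$. Its summands depend only on $|u|$ and $|v|$, so $W_0$ is computable in polynomial time. The strategy specified by $S_1,S_2$ has total weight
$$\begin{aligned}
W_0&+\sum_{u\in S_1}\sum_v\bigl(W(1,s(v),u,v)-W(0,s(v),u,v)\bigr)\\
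&+\sum_{v\in S_2}\sum_u\bigl(W(s(u),1,u,v)-W(s(u),0,u,v)\bigr)\\
&+\sum_{u\in S_1,\,v\in S_2}\ \sum_{y_1,y_2}(-1)^{y_1+y_2}W(y_1,y_2,u,v).
\end{aligned}$$
The first two sums vanish by Step 4. On balanced pairs the factors $P,T_1,T_2$ equal 1, so by (3) the last sum is $\delta'\sum_{u\in S_1,v\in S_2}\hat G(u,v)$. Now (2) gives
$$\operatorname{opt}(W)=W_0+\delta'\,2^{n_0}\operatorname{val}(\Psi).$$
Lemma 1(b) makes all weights 1, and the construction at the start of Section 3 yields $\Phi$. ∎

The next theorem shows that two existential variables are necessary unless $\mathrm{PP}^{\mathrm{PP}}=\mathrm{NEXPTIME}$.

**Theorem 2.** *DSSAT with one existential variable is $\mathrm{PP}^{\mathrm{PP}}$-complete, and with none it is PP-complete. Both lower bounds hold for fair $\{\to\}$-formulas.*

*Proof.* First, we prove membership. Multiply all probabilities of events by the product of the denominators of the $p_i$. Without existential variables, the scaled value is a #P function, so the problem is in PP.

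With one existential variable $y(D)$, the scaled value is $\sum_{u\in\mathbb B^D}\max(Z_0(u),Z_1(u))$. Here $Z_b(u)$ is the #P function giving the scaled probability that $D$ takes the value $u$ and the matrix holds with $y=b$. A counting machine can guess $u$, find the better $b$ with a PP query, and run the machine for $Z_b(u)$. The threshold problem is thus in $\mathrm{PP}^{\mathrm{PP}}$.

Second, we prove hardness. Lemma 2 with $k=n=0$ realizes $M_0+\delta G$. This is at least $M_0+\delta$ exactly when the integer $G$ is positive, which gives PP-hardness.

For $k=1$, multiply the function in Lemma 2 by $\alpha^y$, where $\alpha=M_n/M_{n+1}$, and let $y$ depend on $u$. Maximizing separately for each $u$ gives the optimum
$$\sum_i\binom{2n}{i}\max(M_i,\alpha M_{i+1})+\alpha\delta\sum_zG(z)_+ .$$
It remains to show that comparing $\sum_zG(z)_+$ with a threshold is $\mathrm{PP}^{\mathrm{PP}}$-hard.

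Take $g=g(\xi,z)$ as in Section 2.2, and a power of two $R\ge2$, of polynomial length, with $-R<g<R$ for all $z$. We have
$$[g>0]=g_+-(g-1)_+,\qquad \sum_{t=-R}^{R-1}(2g-2t)_+=(g+R)(g+R+1)<4R^2.$$
Consequently,
$$2[g>0]+4R^2=(2g)_++\sum_{\substack{-R\le t<R\\t\ne1}}(2g-2t)_++\bigl(4R^2-(g+R)(g+R+1)\bigr)_+ .$$
Index the $2R+1$ expressions whose positive parts occur on the right by a binary string $i$, padding with zeros. They form a GapP function $G(z,i)$. The sum $\sum_{z,i}G(z,i)_+$ is a known constant plus twice the number of $z$ with $g(\xi,z)>0$, as required. In both cases Lemma 1(b) gives fairness. ∎

## 5 Complexity of Approximation

### 5.1 A Gap for Independent Coins

We need a version of the axis-parallel low-degree test (Babai, Fortnow, and Lund 1991; Babai et al. 1991), and include a proof. Let $\mu$ denote uniform measure, and $\mu_\ell$ uniform measure on a line $\ell$. For a set $B\subseteq\mathbb F^t$, the Efron–Stein inequality (Efron and Stein 1981; Steele 1986) states that
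$$\mu(B)(1-\mu(B))\le\sum_{i=1}^t\mathbb E_{\ell\text{ in direction }i}\bigl[\mu_\ell(B)(1-\mu_\ell(B))\bigr].\tag{5}$$

**Lemma 3.** *Let $\mathbb F$ be a finite field of size $q\ge24n$, and let $d_1,\dots,d_n\in\{0,1,2,3\}$. Let $S\subseteq\mathbb F^n$ have measure $1-\gamma$ with $\gamma\le1/(64n)$. Suppose that, for every $i$ and every line $\ell$ in direction $i$, the function $f:\mathbb F^n\to\mathbb F$ agrees on $S\cap\ell$ with a polynomial of degree at most $d_i$. Then some polynomial $p$, of degree at most $d_i$ in variable $i$ for each $i$, satisfies*
$$\mu\{r\in S:f(r)\ne p(r)\}\le4n\gamma.$$

*Proof.* Put $\rho=1-3/q$, so that $\rho^n\ge1/2$. By induction on $t\le n$, we prove the bound $4t\gamma$ in dimension $t$ whenever $\gamma\le\rho^t/(32n)$. For $t=1$, the hypothesis gives a polynomial with no errors.

For $t>1$, choose the $d_t+1$ hyperplanes $r_t=a$ in which the complement of $S$ has the smallest density. Each of these densities is at most $q\gamma/(q-3)=\gamma/\rho$. Induction gives a polynomial on each chosen hyperplane. Interpolate these in $r_t$ to obtain $p$, and let
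$$B=\{r\in S:f(r)\ne p(r)\},\qquad\beta=\mu(B).$$

If a line in direction $t$ meets every chosen hyperplane in $S\setminus B$, it does not meet $B$, since a polynomial of degree at most $d_t$ is determined by $d_t+1$ values. Therefore
$$\beta\le4\cdot\frac{1+4(t-1)}{32n}\le\frac12.$$
An axis-parallel line $\ell$ meeting $B$ has at most three points in $S\setminus B$, so $1-\mu_\ell(B)\le1-\mu_\ell(S)+3/q$. By (5),
$$\beta/2\le t(\gamma+3\beta/q)\le t\gamma+\beta/4.$$
Thus $\beta\le4t\gamma$. ∎

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, it is NEXPTIME-hard to distinguish fair 3-CNF DSSAT formulas of value 1 from those of value at most $2^{-N^{1-\varepsilon}}$, where $N$ is the length of the formula.*

*Proof.* We certify that a polynomial vanishes on the Boolean cube by exhibiting quotients, following Ben-Sasson and Sudan (2008).

Let $\Psi$ be a fair 3-CNF formula with $n\ge1$ random variables. Take a field $\mathbb F$ whose size $q$ is a power of two with $24n\le q<48n$. For a clause $C$, let $P_C(x,y)$ be the product of the factors $1-v$ for its positive literals $v$ and the factors $v$ for its negative literals $\neg v$.

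The random variables of the new formula $\Phi$ are the bits of a uniform point $r\in\mathbb F^n$. We use one *label* $\tau$ for each $y_j$, and one for each pair $(C,i)$ with $1\le i\le n$. For every label $\tau$ and direction $i$, existential variables describe the coefficients of a univariate polynomial $L_{\tau,i}$. They depend on all random bits except those of $r_i$. The degree bound is 0 if $\tau=y_j$ and $x_i\notin D_j$, and is 3 otherwise.

Write $f_\tau=L_{\tau,1}(r_1)$. The matrix requires $L_{\tau,i}(r_i)=f_\tau$ for all $\tau$ and $i$, and
$$P_C\bigl(r,(f_{y_j})_j\bigr)=\sum_{i=1}^n(r_i^2-r_i)f_{(C,i)}\qquad\text{for every }C.\tag{6}$$
This is a circuit of polynomial size, which we convert to 3-CNF.

Suppose $\operatorname{val}(\Psi)=1$. Let $f_{y_j}$ be the multilinear extensions of winning Skolem functions. The left side of (6) has degree at most 3 in each variable and vanishes on $\mathbb B^n$. Divide it successively by $r_1^2-r_1,\dots,r_n^2-r_n$. The quotients have degree at most 3 in each variable. The remainder is multilinear and vanishes on $\mathbb B^n$, so it is zero. Take the quotients as the $f_{(C,i)}$, and let $L_{\tau,i}$ be the restriction of $f_\tau$ to the line through $r$ in direction $i$. This gives $\operatorname{val}(\Phi)=1$.

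Conversely, suppose a strategy for $\Phi$ wins on a set $S$ of measure $1-\gamma$, with $\gamma\le1/(64n^2)$. Lemma 3 applies to each $f_\tau$ and gives a polynomial $p_\tau$. Each equation (6) involves at most $n+3$ labels. With $p_\tau$ in place of $f_\tau$, it therefore holds on a set of measure at least
$$1-\gamma-4n(n+3)\gamma\ge1-17n^2\gamma>1/2.$$
Both sides have total degree at most $9n<q/2$. By the Schwartz–Zippel lemma, the equation is an identity.

In particular, $P_C(x,(p_{y_j}(x))_j)=0$ for every clause $C$ and every $x\in\mathbb B^n$. The function $[p_{y_j}(x)=1]$ depends only on $D_j$, and under these Skolem functions a vanishing factor of $P_C$ gives a true literal of $C$. Hence $\operatorname{val}(\Psi)=1$.

Thus $\operatorname{val}(\Psi)<1$ implies $\operatorname{val}(\Phi)<1-1/(64n^2)$. Amplification finishes the proof. ∎

### 5.2 A Gap for Equalities

We next transfer the gap to matrices consisting of equalities. These formulas describe guessing games in the sense of Riis (2007), here with biased coins and several guesses per coin. A related fixed-point problem on signed digraphs is NEXPTIME-complete (Bridoux et al. 2022). The representation of colors by linear forms below is an idea from network coding (Rasala Lehman and Lehman 2004).

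**Lemma 4.** *Let $\Phi$ be a fair 3-CNF formula with $n\ge1$ random variables, and put $\eta=1/(64n^2)$. One can compute in polynomial time a $\{=\}$-formula $\Phi'$, with probabilities in $(0,1)$, and $\theta>0$ such that*
$$\operatorname{val}(\Phi)=1\ \Longrightarrow\ \operatorname{val}(\Phi')\ge(1+\eta/4)\theta,\qquad
\operatorname{val}(\Phi)\le\tfrac12\ \Longrightarrow\ \operatorname{val}(\Phi')\le\theta.$$

*Proof.* For a set $D$ of random variables and a random variable $a$, the *rule* $D\rightsquigarrow a$ stands for a fresh existential variable $e(D)$ and the atom $e=a$. Call a set of assignments to the random variables *admissible* if, for every rule $D\rightsquigarrow a$, any two members agreeing on $D$ also agree on $a$. By (1), the value of a conjunction of rules is the largest probability of an admissible set.

The standard reduction to 3-coloring (Garey, Johnson, and Stockmeyer 1976) gives a graph without isolated vertices that contains a triangle $\mathsf T,\mathsf F,\mathsf N$. Each variable of $\Phi$ has a vertex adjacent to $\mathsf N$. Coloring the variable vertices like $\mathsf T$ or $\mathsf F$ according to an assignment extends to a proper 3-coloring exactly when the assignment satisfies the matrix.

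The random variables of $\Phi'$ are $X=\{x_1,\dots,x_n\}$, a variable $p_v$ for each vertex $v$, and variables $g_{i,t},h_{i,t},h'_{i,t}$ for $i\le n$ and $t\in\{r,s\}$. Here $r$ and $s$ abbreviate $p_{\mathsf T}$ and $p_{\mathsf F}$. The rules are:

1. $X\cup\{r,s\}\rightsquigarrow p_v$ for every vertex $v$;
2. $\{x_i,r,s\}\rightsquigarrow p_{x_i}$ and $D_j\cup\{r,s\}\rightsquigarrow p_{y_j}$ for all $i,j$;
3. $X\cup\{p_v,p_w\}\rightsquigarrow r$ and $X\cup\{p_v,p_w\}\rightsquigarrow s$ for every edge $vw$;
4. in each triple $(x_i,t,g_{i,t})$, $(p_{x_i},t,h_{i,t})$, and $(p_{x_i},g_{i,t},h'_{i,t})$, any two members determine the third.

Let $\mathcal H$ be the set of the $4n$ variables $h_{i,t},h'_{i,t}$. Each equals 0 with probability $(1+\eta)/2$. All other variables are fair.

On an admissible set $S$, the tuple $(x,r,s)$ determines every variable, so we regard $S$ as a subset of $\mathbb B^{n+2}$. Its probability is a known positive constant times
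$$\operatorname{score}(S)=2^{-n-2}\sum_{S}\ \prod_{h\in\mathcal H}\bigl(1+\eta(-1)^h\bigr).$$
With $\kappa=4n\eta\le1/16$, each product differs from $1+\eta\sum_{h\in\mathcal H}(-1)^h$ by at most
$$e^\kappa-1-\kappa\le\kappa^2=\eta/4.\tag{7}$$
Put $A=1+2n\eta-3\eta/4\in[1,2]$, and let $\theta$ be the probability corresponding to score $A$. The *bias* of a Boolean function $h$ is the uniform average of $(-1)^h$.

*The case $\operatorname{val}(\Phi)=1$.* Use the linear forms $r,s,r\oplus s$ as the colors of $\mathsf T,\mathsf F,\mathsf N$. For each $x$, choose a proper coloring that represents $x$ and the values of winning Skolem functions. Let $p_v$ be the value of the color of $v$ at $(r,s)$. Set
$$g_{i,r}=x_i\oplus r\oplus1,\quad g_{i,s}=x_i\oplus s,\quad h_{i,t}=p_{x_i}\oplus t,\quad h'_{i,t}=p_{x_i}\oplus g_{i,t}.$$
This defines an admissible set on all of $\mathbb B^{n+2}$. Each $h\in\mathcal H$ is zero for one value of $x_i$ and unbiased for the other, so it has bias $1/2$. By (7), the score is at least
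$$1+2n\eta-\eta/4=A+\eta/2\ge(1+\eta/4)A.$$

*The case $\operatorname{val}(\Phi)\le1/2$.* If an admissible set $S$ has density at most $7/8$, its score is at most $\frac78e^\kappa<1\le A$. Assume its density is larger. Call $x$ *full* if $S$ contains all four points $(x,r,s)$. More than half of the $x$ are full, so both values of each $x_i$ occur among them.

For full $x$ and an edge $vw$, rule 3 makes $(r,s)\mapsto(p_v,p_w)$ a bijection. Thus $p_v$, $p_w$, and $p_v\oplus p_w$ are unbiased functions of $(r,s)$. Every unbiased function of two bits is, up to complement, one of $r,s,r\oplus s$. These forms therefore give a proper coloring, with $\mathsf T$ colored $r$ and $\mathsf F$ colored $s$.

By rule 2, the color of vertex $x_i$ depends only on the bit $x_i$, and the color of $y_j$ depends only on the bits in $D_j$. Suppose every vertex $x_i$ uses both colors $r$ and $s$. Then these vertices represent $x\oplus c$ for a fixed $c\in\mathbb B^n$. The colors of the $y_j$ define Skolem functions that satisfy the matrix at $x\oplus c$ for every full $x$. This contradicts $\operatorname{val}(\Phi)\le1/2$. Hence some vertex $x_i$ uses only one color.

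We now bound the biases. For each $i$, the variables in rule 4 are total functions of $(x_i,r,s)\in\mathbb B^3$. Consider one of their triples $(a,b,c)$. Two points with different values of $a\oplus b$ differ in exactly one of $a,b$. By rule 4 they also differ in $c$, so they have the same value of $a\oplus b\oplus c$. If $a\oplus b$ is nonconstant, it follows that $c$ equals $a\oplus b$ up to complement. If $a\oplus b$ is constant, its bias has absolute value 1. In either case,
$$|\operatorname{bias}(c)|\le|\operatorname{bias}(a\oplus b)|.$$
The nonconstant case also shows that $g_{i,t}$ equals $x_i\oplus t$ up to complement.

Let $e_b$ be the bias of $p_{x_i}\oplus t$ given $x_i=b$. It is $\pm1$ if vertex $x_i$ then has color $t$, and 0 otherwise. Therefore
$$|\operatorname{bias}(h_{i,t})|+|\operatorname{bias}(h'_{i,t})|\le\frac{|e_0+e_1|+|e_0-e_1|}{2}=[\text{vertex }x_i\text{ uses color }t].$$
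The biases over $\mathcal H$ sum to at most $2n-1$. Extending the sum defining the score to all of $\mathbb B^{n+2}$ can only increase it. By (7),
$$\operatorname{score}(S)\le1+(2n-1)\eta+\eta/4=A.\qquad∎$$

## 6 Application: Classifying Constraint Languages

The following lemma transfers the preceding lower bounds to other languages. Part (b) is a variant of the expressibility results of Bulatov et al. (2013). We give a direct proof with rational weights.

For $0<\tau<1$, let $I_\tau(a,b)$ equal $\tau$ at $(1,0)$ and 1 elsewhere. Two coordinates of a relation are *tied* if they are always equal or always different.

**Lemma 5.** *Fix a constraint language $\Gamma$.*

*(a) If $\Gamma$ is not unate, a $\Gamma$-gadget realizing $v\mapsto c^v$ is computable in polynomial time from $c>0$.*

*(b) If $\Gamma$ is not width-2 affine, some $\Gamma$-gadget realizes $I_\tau(a,b)\alpha^a\beta^b$, for rationals $\alpha,\beta>0$ and $0<\tau<1$.*

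*(c) If $\Gamma$ is width-2 affine but not unate, some $\Gamma$-gadget realizes $[a=b]$.*

*Proof.* (a) Take $R\in\Gamma$ that is not increasing, witnessed by a tuple $a$ and a coordinate $i$. Use coordinate $i$ as the terminal. Hide each other coordinate $j$, with weight $t\ge1$ if $a_j=1$ and $1/t$ otherwise. Then $Z(1)/Z(0)=O(1/t)$, since $Z(0)\ge t^{|a|}$ and every term of $Z(1)$ is at most $t^{|a|-1}$. Dually, a relation that is not decreasing gives a ratio $\Omega(t)$. In both gadgets, $Z(0)$ and $Z(1)$ are positive for all positive weights, because the terminal coordinate is nonconstant.

Conjoin the two gadgets. By taking $t$ large in one and all weights 1 in the other, we obtain two weight vectors of polynomial length whose ratios lie on opposite sides of $c$. Pass from one vector to the other by changing one weight at a time. At some step $Z(1)-cZ(0)$ vanishes or changes sign. It is an affine function of the weight being changed, so solving a linear equation gives a positive rational weight with ratio exactly $c$.

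(b) Take $R\in\Gamma$ that is not width-2 affine. Choose a maximal set $J$ of nonconstant, pairwise untied coordinates. Every other coordinate is constant or tied to one in $J$, so the projection $R_J$ is not all of $\mathbb B^J$. Let
$$P(\omega)=\sum_{a\in R_J}\prod_{i\in J}\omega_i^{a_i}.$$
Suppose $P\,\partial_i\partial_jP-\partial_iP\,\partial_jP$ vanished identically for all $i\ne j$. Then $\log P$ would be a sum of univariate functions on the positive orthant. Thus $P$ would be proportional to the product of the linear polynomials $P(1,\dots,\omega_i,\dots,1)$. Each has two positive coefficients, which would force $R_J=\mathbb B^J$.

The expression is therefore nonzero for some $i\ne j$ at some positive rational weights. Write $P=\sum_{a,b}g(a,b)\omega_i^a\omega_j^b$, with the other weights fixed at these values. The expression equals $\det g$. The atom $R$ realizes $g$, with weight 1 on the coordinates outside $J$. Moreover, $g$ has at least three nonzero entries, because $i$ and $j$ are nonconstant and untied.

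The realizable function $Q(a,b)=\sum_cg(a,c)g(b,c)$ thus has positive entries and determinant $(\det g)^2>0$. It equals $Q_{00}I_\tau(a,b)\alpha^a\beta^b$ with
$$\tau=\frac{Q_{01}Q_{10}}{Q_{00}Q_{11}}<1,\qquad\alpha=\frac{Q_{11}}{Q_{01}},\qquad\beta=\frac{Q_{01}}{Q_{00}}.$$

(c) A product of unary relations is both increasing and decreasing. Hence some $R\in\Gamma$ has two nonconstant tied coordinates. Summing out the others gives a function $g$ whose support is equality or disequality. Then $\sum_cg(a,c)g(b,c)$ is diagonal with positive diagonal entries. Part (a) makes these entries equal. ∎

**Theorem 4.** *For every constraint language $\Gamma$, with arbitrary rational probabilities allowed in the input, the complexity of DSSAT is as follows.*

| $\Gamma$ | $\mathrm{DSSAT}_1(\Gamma)$ | $\mathrm{DSSAT}_k(\Gamma)$, fixed $k\ge2$ | $\mathrm{DSSAT}(\Gamma)$ |
|---|---|---|---|
| width-2 affine and unate | in P | in P | in P |
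| width-2 affine, not unate | in P | in P | NEXPTIME-complete |
| unate, not width-2 affine | PP-complete | PP-complete | PP-complete |
| neither | $\mathrm{PP}^{\mathrm{PP}}$-complete | NEXPTIME-complete | NEXPTIME-complete |

*With no existential variables, the first two rows are in P and the last two are PP-complete.*

*Furthermore, let $\Gamma$ be non-unate and fix $\varepsilon\in(0,1)$. Given $\theta>0$ and a $\Gamma$-formula of length $N$, with no bound on the number of existential variables, it is NEXPTIME-hard to distinguish value at least $\theta$ from value at most $2^{-N^{1-\varepsilon}}\theta$.*

*Proof.* First, we prove the upper bounds that do not already follow from Theorem 2 or membership in NEXPTIME.

Suppose all relations of $\Gamma$ are increasing; the decreasing case is dual. Set an existential variable to 0 if it occurs at a coordinate that is constantly 0, and to 1 otherwise. Applied to a satisfying assignment, these changes keep every atom satisfied. This constant strategy is therefore optimal, and $\mathrm{DSSAT}(\Gamma)$ is in PP.

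Suppose $\Gamma$ is width-2 affine. Write the matrix as a system of equations, and split it into connected components. If the system is inconsistent, the value is 0. Otherwise each component has at most two solutions.

A component without existential variables contributes the probability of its solutions as a factor. Its variables can then be deleted from all dependency sets: they are independent of the remaining variables, and fixing them in any strategy gives a strategy for the remaining formula. At most $k$ components remain, with at most $2^k$ joint solutions. For fixed $k$, we evaluate (1) by trying all subsets of these solutions. If $\Gamma$ is also unate, we first substitute the optimal constant strategy and then use this algorithm with $k=0$.

Second, we prove the lower bounds. Let $\Gamma$ not be width-2 affine, and take $\tau$ from Lemma 5(b). Consider a $\{\to\}$-formula $\Phi$ with probabilities in $(0,1)$. Replace each implication $a\to b$ by the weight $I_\tau(a,b)^t$, and let $V_t$ be the optimal expected product of these weights. Then
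$$\operatorname{val}(\Phi)\le V_t\le\operatorname{val}(\Phi)+\tau^t.\tag{8}$$

Using $t$ copies of the gadget in Lemma 5(b) for each implication realizes these weights up to positive unary factors. If $\Gamma$ is not unate, Lemma 5(a) cancels those factors and supplies the probabilities of the random variables. If $\Phi$ has no existential variables, all its variables can be hidden and the unary factors absorbed into their weights, whether or not $\Gamma$ is unate. In both cases we obtain a $\Gamma$-formula whose value is a known positive multiple of $V_t$.

Let $K$ be the product of the denominators of the probabilities and of the threshold $\theta$. Both $\operatorname{val}(\Phi)$ and $\theta$ are multiples of $1/K$. Choose a polynomially bounded $t$ with $\tau^t<1/K$. By (8), $V_t\ge\theta$ if and only if $\operatorname{val}(\Phi)\ge\theta$. Theorems 1 and 2 now give all lower bounds in the last two rows, including the case without existential variables.

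Finally, let $\Gamma$ be non-unate. Theorem 3 and Lemma 4 give a NEXPTIME-hard gap $1+\eta/4$ for $\{=\}$-formulas. If $\Gamma$ is width-2 affine, Lemma 5(a) and (c) transfer this gap exactly. Otherwise, replace each equality by two implications and apply (8) with $\tau^t\le\theta\eta/16$, where $\theta$ comes from Lemma 4. A polynomially bounded $t$ suffices, and the remaining gap is at least
$$\frac{1+\eta/4}{1+\eta/16}\ge1+\eta/8.$$
Amplification proves the approximation statement, and with it the lower bound in the second row. ∎

### 6.1 Discussion

The approximation statement needs unboundedly many existential variables unless $\mathrm{NEXPTIME}=\mathrm P^{\#\mathrm P}$. Indeed, the quantity $Z=\sum_{b\in\mathbb B^k}\Pr_x[\phi(x,b)]$ is computable with a #P oracle and satisfies $2^{-k}Z\le\operatorname{val}(\Phi)\le Z$.

**Example 1.** Unit clauses belong to the first row of Theorem 4. Equality and disequality each belong to the second. The clause $a\vee b$ belongs to the third. Implication, the equation $a\oplus b\oplus c=0$, and the exactly-one-of-three relation each belong to the fourth. Any one of these last three constraints makes DSSAT NEXPTIME-complete with two existential variables.

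## 7 Application: Analyzing Approximate Partial Design

In approximate partial design, a circuit with black boxes must be completed so that it agrees with a specification with at least a given probability. Lee and Jiang (2021) translate a DSSAT formula into a partial design with a constant-true specification. Random variables become primary inputs, existential variables become black boxes, and the rest of the circuit computes the matrix. The best agreement probability is the value of the formula. Applying this translation to Theorems 1 and 3 gives the following.

**Corollary 1.** *Consider partial designs with uniform inputs, error-free gates, a constant-true specification, and single-output black boxes that read only primary inputs.*

*(a) Deciding whether a given agreement probability is attainable is NEXPTIME-complete for two black boxes with disjoint inputs, even if the rest of the circuit is one AND of two-input implication gates.*

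*(b) With unboundedly many black boxes and an arbitrary surrounding circuit, it is NEXPTIME-hard, for every fixed $c\in(0,1)$, to distinguish designs with an exact completion from designs in which every completion has agreement probability at most $c$.*

## 8 Conclusions and Future Work

DSSAT reaches its full complexity with fair coins, two existential variables with disjoint dependency sets, and implications between variables. With arbitrary rational probabilities, two properties of a constraint language, being width-2 affine and being unate, determine its complexity for every number of existential variables.

The threshold in Theorem 1 is part of the input, and the gap produced by that reduction is exponentially small. We leave open whether a constant-factor approximation is NEXPTIME-hard for two existential variables and implications. We also leave open the classification of all languages when only fair coins are allowed, since Lemmas 4 and 5 use biased ones.
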